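# ON THE TYPICAL DIVERGENCE OF MUON: AN EXACT PHASE LAW FOR GAUSSIAN LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon with small momentum is known to diverge on a specially designed strongly convex finite sum. We show that it also diverges on random data, at every momentum. Consider noiseless least squares with $N$ Gaussian measurements whose covariance has one small eigenvalue $\varepsilon^2$. Fix any $\beta\in[0,1)$, any batch size, and almost any initialization. If $\varepsilon\sqrt N\to\lambda$, the probability over the dataset that Muon with small diminishing stepsizes diverges to infinity tends to $\Phi(-\lambda/s(\beta))$, where $\Phi$ is the normal distribution function and $s(\beta)>0$ is explicit. With the complementary probability, the iterates converge almost surely. In particular, Muon diverges on half of all sufficiently ill-conditioned datasets in this model. The scale $s(\beta)$ measures exactly what momentum achieves. Under i.i.d. sampling and random reshuffling it is generically of order $1-\beta$, whereas under a fixed data order it is bounded away from zero. Finally, an individual problem need not have a critical momentum: every prescribed pattern of convergence and divergence over finitely many values of $\beta$ occurs on a common dataset with positive limiting probability.

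## 1 INTRODUCTION

Muon averages stochastic gradients with a momentum coefficient $\beta$ and moves along the polar factor of the average (Jordan et al., 2024). Anonymous (2026) showed that $\beta$ alone can decide whether this method succeeds. On one strongly convex finite sum whose components share a minimizer, large momentum gives vanishing stationarity bounds and small momentum sends the iterates to infinity.

That example sets one large correcting gradient against many small misleading ones, and it starts from a matrix on which Muon reduces to coordinatewise sign descent. It leaves open whether ordinary data can produce divergence. It also leaves open what happens between the two momentum thresholds. This leads to our question:

> *How likely is Muon to diverge on a randomly drawn least-squares problem, and how does momentum change the outcome?*

We answer it for Gaussian measurements with one approximate collinearity. With fresh samples, the expected Muon update in this model is always a descent direction. Nevertheless, reusing a finite sample makes Muon diverge with probability up to one half. We prove three results.

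**An exact phase law.** With probability tending to one, the dataset is of one of two kinds: either Muon converges to the solution, or its loss grows linearly with the iteration count. Theorem 3.1 gives the limiting probability of each kind for every fixed $\beta$. The transition occurs when the condition number is comparable to the sample size.

**The effect of momentum.** Under i.i.d. sampling or random reshuffling, divergence becomes unlikely once $1-\beta$ is small compared with $\sqrt{N/\kappa}$, where $\kappa$ is the condition number. Under a fixed order, its limiting probability has a positive lower bound valid for all $\beta$ (Theorem 3.2).

**No single threshold.** On one dataset, Muon can converge at $\beta=0$, diverge at $0.9$, converge at $0.95$, and diverge at $0.99$. Every such pattern has positive limiting probability (Theorem 3.3).

Appendix A discusses earlier work and the ideas we take from it.

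## 2 Preliminaries

### 2.1 Mathematical Notation

We work in $\mathbb R^{p\times q}$ with $p\ge q\ge2$ and $p\ge3$. Wide matrices are covered by transposition. Put $d=pq$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the nuclear norm is $\|\cdot\|_{\rm nuc}$, and $\sigma_q(M)$ is the smallest singular value. The operator $X\mapsto\langle A,X\rangle A$ is written $A\otimes A$. For a compact SVD $M=UDV^\top$, set $\operatorname{Polar}(M)=UV^\top$, with $\operatorname{Polar}(0)=0$.

### 2.2 Background Settings

**Finite-sum objective.** Measurements $A_1,\dots,A_N$ of a matrix $X^\star$ are split into consecutive batches $\mathcal B_1,\dots,\mathcal B_n$ of size $B$, so $N=nB$. We minimize

$$f(X)=\frac1n\sum_{i=1}^nf_i(X),\qquad f_i(X)=\frac1{2B}\sum_{j\in\mathcal B_i}\langle A_j,X-X^\star\rangle^2. \tag{1}$$

**Muon update.** Starting from $X_0$ and $M_{-1}=0$,

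$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(X_t),\qquad X_{t+1}=X_t-\eta_t\operatorname{Polar}(M_t). \tag{2}$$

We allow either schedule of Anonymous (2026): $\eta_t=\eta_0/\sqrt{t+1}$ or $\eta_t=\eta_0/\sqrt{\lfloor t/n\rfloor+1}$.

**Sampling.** The two *randomized* schemes are i.i.d. uniform sampling and random reshuffling, which draws a new uniform permutation in each epoch. The *cyclic* scheme repeats the order $1,\dots,n$. For i.i.d. data, the cyclic scheme has the same law as shuffling once.

### 2.3 Assumptions on the Data

**Assumption 2.1 (Gaussian data with one weak direction).** *Fix $p,q,B,X^\star$, a unit matrix $K$, and a positive semidefinite operator $\Sigma_0$ with kernel $\mathbb RK$. The measurements are i.i.d. $\mathcal N(0,\Sigma_\varepsilon)$, where*

$$\Sigma_\varepsilon=\Sigma_0+\varepsilon^2K\otimes K,\qquad \varepsilon=\varepsilon_n>0,\qquad \varepsilon_n\sqrt N\to\lambda\in[0,\infty)\quad(n\to\infty).$$

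Both $K$ and $\Sigma_0$ are otherwise arbitrary. The condition number satisfies $\kappa\asymp\varepsilon^{-2}$, so $\lambda$ measures $\sqrt{N/\kappa}$. For $N\ge d$, the objective is almost surely strongly convex, and all components are minimized at $X^\star$. It therefore satisfies the strong growth condition and belongs to a problem class of Anonymous (2026).

## 3 Main Results and Discussion

**Two kinds of dataset.** Fix the sampling scheme and condition on the data. We call the dataset *$\beta$-convergent* if, for every $X_0$ and every $\eta_0>0$, almost surely

$$\|X_t-X^\star\|=O(\log t/\sqrt t).$$

We call it *$\beta$-divergent from $X_0$* if, with probability tending to one as $\eta_0\downarrow0$,

$$\|X_t\|=\Theta(\sqrt t),\qquad f(X_t)=\Theta(t),\qquad\|\nabla f(X_t)\|=\Theta(\sqrt t)\quad(t\to\infty). \tag{3}$$

This is the triple divergence of Anonymous (2026), at the largest order in $t$ that the stepsizes allow.

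**Geometric constants.** Let $W\sim\mathcal N(0,\Sigma_0)$, and let $\mathcal J$ be the derivative of $G\mapsto\mathbb E\operatorname{Polar}(G+W)$ at zero. By Lemma C.1, it exists and is symmetric positive definite. Define

$$Q=\mathcal J^{-1}K,\qquad F(M)=\langle Q,\operatorname{Polar}(M)\rangle.$$

Let $F(W)=\sum_jF_j(W)$ be the expansion into Hermite degrees, and put $w_j=\mathbb EF_j(W)^2$. These numbers depend only on $\Sigma_0$. They vanish unless $j\ge3$ is odd, and infinitely many are positive (Lemma C.2).

**Momentum constants.** Let $h,h_0,h_1,\dots$ be i.i.d. with law $\chi_B^2/B$. Put

$$S=\sum_{k\ge0}\beta^{2k}h_k,\qquad c_k=\beta^k\sqrt{h_k/S},\qquad \mu=\mathbb E\sum_{k\ge0}c_k\sqrt{h_k},$$

$$a_j(x)=\sum_{k\ge0}\mathbb E[c_k^j\mid h_k=x],\qquad \varrho_t=\Big(\sum_{k\ge t}c_k^2\Big)^{1/2}.$$

The scales for the randomized and cyclic schemes are

$$s_{\rm rand}(\beta)^2=\frac1{\mu^2}\sum_jw_j\,\mathbb Ea_j(h)^2,\qquad s_{\rm cyc}(\beta)^2=\frac1{\mu^2}\sum_jw_j\Big(1+2\sum_{t\ge1}\mathbb E\varrho_t^j\Big). \tag{4}$$

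Both are finite and positive. We write $s(\beta)$ for the scale of the scheme in use.

### 3.1 The phase law

**Theorem 3.1 (Probability of divergence).** *Suppose Assumption 2.1 holds. Fix $\beta\in[0,1)$ and one of the three sampling schemes. There are disjoint events $\mathcal C_n(\beta)$ and $\mathcal D_n(\beta)$, determined by the dataset, with*

$$\mathbb P(\mathcal D_n(\beta))\to\Phi\Big(-\frac{\lambda}{s(\beta)}\Big),\qquad\mathbb P(\mathcal C_n(\beta))\to\Phi\Big(\frac{\lambda}{s(\beta)}\Big), \tag{5}$$

*such that:*

1. *Every dataset in $\mathcal C_n(\beta)$ is $\beta$-convergent.*
2. *For Lebesgue-almost every $X_0$ and all sufficiently large $n$, every dataset in $\mathcal D_n(\beta)$ is $\beta$-divergent from $X_0$.*

*In particular, if $\kappa/N\to\infty$, the probability of divergence tends to $1/2$ for every fixed momentum and batch size.*

Section 4 describes the argument, and Appendices B–E give the proof.

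Remark:

1. The same events serve for i.i.d. sampling and random reshuffling.
2. Multiplying $X_0-X^\star$ and $\eta_0$ by a common factor rescales the run. Taking $\eta_0$ small is thus equivalent to starting far from the solution.
3. Anonymous (2026) guarantees stationarity on each of these datasets above a problem-dependent threshold. That threshold tends to one as $n\to\infty$, so it eventually exceeds any fixed $\beta$.

### 3.2 Dependence on momentum

**Theorem 3.2 (Momentum and data order).** *As $\beta\uparrow1$,*

$$\frac{s_{\rm rand}(\beta)}{1-\beta}\to\frac23\sqrt{w_3\Big(1+\frac2B\Big)\Big(1+\frac4B\Big)},\qquad s_{\rm cyc}(\beta)^2\to\sum_{j\ge3}\frac{w_j}{j}>0. \tag{6}$$

*For every $K$ and Lebesgue-almost every $\Sigma_0$, we have $w_3>0$ and $s_{\rm rand}(\beta)\asymp1-\beta$ on $[0,1)$. For every $\Sigma_0$, we have $s_*:=\inf_{\beta\in[0,1)}s_{\rm cyc}(\beta)>0$.*

Fix a target divergence probability in $(0,1/2)$. For generic $\Sigma_0$ and small $\lambda>0$, the largest value of $1-\beta$ meeting this target under randomized sampling is of order $\lambda$, that is, of order $\sqrt{N/\kappa}$. At fixed $N$, enlarging the fixed batches changes the first limit in (6) by a factor of at most $\sqrt{15}$. Under cyclic sampling, the limiting probability is at least $\Phi(-\lambda/s_*)$ for every $\beta$.

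### 3.3 Absence of a critical momentum

**Theorem 3.3 (Every pattern occurs).** *Suppose Assumption 2.1 holds and use a randomized scheme. For any $0\le\beta_1<\dots<\beta_J<1$ and any $I\subseteq\{1,\dots,J\}$,*

$$\lim_{n\to\infty}\mathbb P\Big(\bigcap_{l\in I}\mathcal D_n(\beta_l)\cap\bigcap_{l\notin I}\mathcal C_n(\beta_l)\Big)>0.$$

Thus convergence and divergence can alternate arbitrarily often as $\beta$ increases, with the data, batches, initialization, and stepsizes held fixed. Appendix F proves Theorems 3.2 and 3.3.

## 4 The Phase Law: Proof Idea

Take $X^\star=0$. Muon first removes the well-conditioned part of the error and arrives near the line $\mathbb RK$. Suppose it arrives near the positive half-line. There its update direction, averaged over an epoch, is approximately

$$\underbrace{\sqrt B\mu\,\frac{\mathcal J\Sigma_\varepsilon X}{\|\Sigma_\varepsilon^{1/2}X\|}}_{\text{population response}}\;+\underbrace{\Gamma_n}_{\text{finite-sample error}}.$$

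The matrix $\Gamma_n$ has size $n^{-1/2}$. It depends only on the dataset, so it is the same in every epoch and smaller stepsizes do not average it away.

Pairing with $Q=\mathcal J^{-1}K$ eliminates the well-conditioned coordinates. The coordinate $\langle Q,X\rangle$ then moves outward at speed

$$\Delta_n=-\sqrt B\mu\,\varepsilon-\langle Q,\Gamma_n\rangle. \tag{7}$$

The first term restores the iterate. The second is asymptotically Gaussian and comes entirely from the nonlinear part of the polar map. Since the update is odd in $X$, the outward speed is the same on the negative half-line. The sign of $\Delta_n$ therefore decides the outcome, which gives (5).

The proof must justify this approximation for a discontinuous polar map and then follow the stochastic iterates for infinite time. Appendix C differentiates the population direction. Appendix D controls the finite-sample error uniformly. Appendix E builds a potential that increases in expectation outside a ball of radius $O(\eta_t)$ and yields both conclusions.

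## 5 Conclusion and Limitations

On ill-conditioned Gaussian least squares, reuse of the data makes Muon diverge with a probability that we determine exactly. Fixed momentum can make this probability arbitrarily small only if the order is randomized and $\lambda>0$. Its effect on an individual problem can be nonmonotone.

Our results concern the exact polar map, dense Gaussian measurements, fixed dimension, and one weak direction. The limit $n\to\infty$ is taken before $\beta\uparrow1$. The escape is slow, with speed of order $N^{-1/2}$ per unit of cumulative stepsize. We make no claim about neural networks or rank-one measurements. Whether many weak directions push the divergence probability to one remains open.

## REFERENCES

Anonymous. On the convergence and divergence of Muon: The role of momentum. Submitted to ICLR 2027, 2026.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. In *ICML*, 2018.

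P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

S. Dasgupta, C. R. Johnson, and A. M. Baksho. Characterizing persistent excitation for the sign-sign equation error identifier. *Automatica*, 29(6):1473–1489, 1993.

T. Do, S. Dereich, and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton-Schulz polynomial from implementations. arXiv:2608.04607, 2026.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

K. Huang, S. Pu, and K. H. Johansson. Muon attains $\mathcal O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.

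K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM Journal on Matrix Analysis and Applications*, 16:327–332, 1995.

E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, and R. R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. *IEEE Transactions on Circuits and Systems*, 35(6):613–624, 1988.

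D. Staiger and J. H. Stock. Instrumental variables regression with weak instruments. *Econometrica*, 65:557–586, 1997.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. In *NeurIPS*, 2022.

## A Related Work

**Failure of Muon.** The closest work is Anonymous (2026), whose finite-sum setting and notion of divergence we adopt. Huang et al. (2026) prove high-momentum convergence under shuffling and construct convex finite sums on which a prescribed momentum stays away from stationarity. These results parallel those of Reddi et al. (2018) and Zhang et al. (2022) for Adam. Do et al. (2026) prove nonconvergence on scalar quadratics with skewed noise at the minimizer, and Parshakova et al. (2026) give nonsmooth counterexamples. Our objective is smooth, interpolating, and drawn from a Gaussian law. We are not aware of an earlier result that determines the probability of divergence of Muon on random data.

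**Gaussian models.** Paquette et al. (2026) derive learning curves for Muon on Gaussian rank-one regression with fresh samples. Xie (2026) computes the linear response of the polar map under nondegenerate Gaussian noise and uses a Hermite expansion to show that momentum does not remove the nonlinear residual. Our formula for $s_{\rm cyc}$ is a version of that long-run covariance calculation with random gradient scales. In Xie's setting the residual raises a stationary loss floor. Here it is tied to a finite dataset and decides stability. The observation that symmetric noise preserves descent is familiar for sign methods (Bernstein et al., 2018).

**Adaptive filters and weak instruments.** Averaging shows that signed variants of LMS can be unstable for particular input sequences (Sethares et al., 1988; Dasgupta et al., 1993). We use the same averaging viewpoint. The scaling $\varepsilon\asymp N^{-1/2}$, under which a population coefficient competes with its sampling error, is analogous to the weak-instrument asymptotics of Staiger & Stock (1997).

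## B Auxiliary Results

Throughout the proofs, $X^\star=0$. Unless stated otherwise, positive constants $c,C$ may depend on $\beta$ and on the fixed quantities of Assumption 2.1, but not on $n$ or the dataset. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Write $A_j=\Sigma_\varepsilon^{1/2}\xi_j$ with $\xi_j$ standard Gaussian, and put $H_i=B^{-1}\sum_{j\in\mathcal B_i}\xi_j\otimes\xi_j$. Then $\nabla f_i(X)=\Sigma_\varepsilon^{1/2}H_i\Sigma_\varepsilon^{1/2}X$. For i.i.d. copies $H_0',H_1',\dots$ of $H_1$, a unit matrix $\theta$, $\varepsilon\in[0,1]$, and $1\le m\le\infty$, define

$$\mathsf M_m(\theta,\varepsilon)=\sum_{0\le k<m}\beta^k\Sigma_\varepsilon^{1/2}H_k'\theta,\qquad V(\theta,\varepsilon)=\mathbb E\operatorname{Polar}(\mathsf M_\infty(\theta,\varepsilon)).$$

Splitting the Gaussian samples along $\theta$ gives $H_k'\theta=h_k\theta+\sqrt{h_k/B}\,g_k$. Here $g_k$ is standard Gaussian on $\theta^\perp$ and independent of $h_k\sim\chi_B^2/B$. Summing over $k$ and using scale invariance of the polar map,

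$$V(\theta,\varepsilon)=\mathbb E\operatorname{Polar}\big(\Sigma_\varepsilon^{1/2}(R\theta+g)\big),\qquad R=\sqrt B\sum_kc_k\sqrt{h_k}, \tag{8}$$

where $g$ is standard Gaussian on $\theta^\perp$ and independent of $R$. Note that $\mathbb ER=\sqrt B\mu$.

**Lemma B.1 (Momentum weights).** *We have $\|c_k\|_2+\|c_k\sqrt{h_k}\|_2\le C\beta^{k/4}$, with $C$ depending only on $B$. Moreover, $\mathbb ER^2<\infty$ and $\mathbb P(R\le x)\le Cx$.*

*Proof.* Since $c_k\le1$ and $S\ge h_0$, we have $c_k\le c_k^{1/4}\le\beta^{k/4}(h_k/h_0)^{1/8}$. The moment bounds follow from $\mathbb Eh_0^{-1/4}<\infty$. Also $R^2=B(\sum_k\beta^kh_k)^2/S\ge Bh_0$, and $Bh_0\sim\chi_B^2$. □

**Lemma B.2 (Polar factors of a hyperplane).** *Let $\mathrm{St}=\{U\in\mathbb R^{p\times q}:U^\top U=I_q\}$.*

1. *For every $K'\ne0$, the polar factors of full-rank matrices in $K'^\perp$ include a nonempty open subset of $\mathrm{St}$.*
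2. *If $\langle D,\cdot\rangle$ is constant on a nonempty open subset of $\mathrm{St}$, then $D=0$.*

*Proof.* If the symmetric part of $U^\top K'$ is indefinite, some $P\succ0$ satisfies $\langle K',UP\rangle=0$. This condition on $U$ is open. To see that it can hold, write an SVD $K'=\sum_{j\le q}\sigma_ju_jv_j^\top$ with $\sigma_1>0$ and take $U=u_2v_1^\top+u_1v_2^\top+\sum_{j\ge3}u_jv_j^\top$. The symmetric part then has eigenvalues $\pm(\sigma_1+\sigma_2)/2$.

For part 2, take $U$ in the open set. The analytic function $O\mapsto\langle D,OU\rangle$ is constant near the identity, hence on the connected group $SO(p)$. Its Haar mean is zero, so it vanishes. Since $SO(p)$ spans $\mathbb R^{p\times p}$ for $p\ge3$, we get $DU^\top=0$ and $D=0$. □

Put $\omega_\delta(M)=\min\{1,\delta/\sigma_q(M)\}$. For full-rank $M,M'$, the bound of Li (1995) gives $\|\operatorname{Polar}(M')-\operatorname{Polar}(M)\|\le3\|M'-M\|/\sigma_q(M)$. Considering separately $\sigma_q(M)\ge2\delta$ and $\sigma_q(M)<2\delta$, we obtain for all $M,M'$ with $\|M'-M\|\le\delta$

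$$\|\operatorname{Polar}(M')-\operatorname{Polar}(M)\|\le C\omega_\delta(M),\qquad\omega_\delta(M')\le2\omega_\delta(M). \tag{9}$$

**Lemma B.3 (Perturbations in expectation).** *Let $\gamma=1/(12q)$ and $M=\mathsf M_m(\theta,\varepsilon)$. Let $D$ be any random matrix, possibly dependent on $M$, with $\mathbb E\|D\|\le\delta$. Uniformly in $m,\theta,\varepsilon$,*

$$\mathbb E\omega_\delta(M)+\mathbb E\|\operatorname{Polar}(M+D)-\operatorname{Polar}(M)\|\le C\delta^\gamma.$$

*In particular, $V$ is Hölder continuous in $(\theta,\varepsilon)$.*

*Proof.* Assume $\delta\le1$ and condition on $H_k'$ for $k\ge1$. Then $P=\det(M^\top M)$ is a polynomial in the Gaussian samples defining $H_0'$. Its homogeneous part of degree $4q$ is $\det(\mathsf M_1^\top\mathsf M_1)$, which does not depend on the conditioning.

This part is nonzero. Indeed, by Lemma B.2, a generic $\xi$ has $\langle\xi,\theta\rangle\ne0$ and $\Sigma_\varepsilon^{1/2}\xi$ of full rank, and we may set the other samples in the batch to zero. Compactness in $(\theta,\varepsilon)$ and equivalence of norms on polynomials now give $\|P\|_2\ge c$.

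For a Gaussian polynomial of degree $4q$, Carbery & Wright (2001, Theorem 8) give $\mathbb P(|P|\le x\|P\|_2)\le Cx^{1/(4q)}$. Since $P\le\sigma_q(M)^2\|M\|^{2q-2}$ and $M$ has uniformly bounded moments,

$$\mathbb P(\sigma_q(M)\le x)\le\mathbb P(P\le x)+\mathbb P(\|M\|^{2q-2}>1/x)\le Cx^{1/(4q)}.$$

Outside an event of probability $C\delta^\gamma$, we thus have $\sigma_q(M)>\delta^{1/3}$ and $\|D\|\le\delta^{2/3}$. Apply (9). □

## C The Population Direction

### C.1 Linear response

The noise $W$ lies in $K^\perp$, so it provides no direct smoothing in the direction $K$. We use the rotational symmetry of the polar map to differentiate in that direction.

**Lemma C.1 (Response across a hyperplane).** *For covariances $\Sigma$ of rank $d-1$ near $\Sigma_0$, let $W_\Sigma\sim\mathcal N(0,\Sigma)$ and $\Psi(G,\Sigma)=\mathbb E\operatorname{Polar}(G+W_\Sigma)$. The derivative $\partial_G\Psi$ exists, is jointly continuous, and has norm at most $C(1+\|G\|)$. The operator $\mathcal J=\partial_G\Psi(0,\Sigma_0)$ is symmetric positive definite.*

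*Proof.* **Step 1: rotations transverse to the hyperplane.** Let $(\Omega_l)$ be a basis of the maps $X\mapsto EX+XE'$ with $E,E'$ skew-symmetric. These maps are skew-adjoint. The matrices $\Omega_lK$ span a space of dimension at least three. If $K$ has rank one, the dimension is $p+q-2$. Otherwise, left multiplication alone gives dimension at least $2p-3$.

Let $K'$ be the unit null vector of $\Sigma$ near $K$. Put $X=G+W_\Sigma$ and $\ell_l(X)=\langle K',\Omega_lX\rangle$. The gradients $-\Omega_lK'$ lie in $K'^\perp$, and three of them remain uniformly independent. Three coordinates of $\ell(X)$ therefore have a uniformly bounded joint density, so

$$\mathbb E|\ell(X)|^{-5/2}\le C. \tag{10}$$

For a direction $D$, define

$$b_l(X)=\langle D,K'\rangle\frac{\ell_l(X)}{|\ell(X)|^2},\qquad\tau(X)=D-\sum_lb_l(X)\Omega_lX.$$

Then $\tau(X)\perp K'$.

**Step 2: integration by parts.** The smooth map $P_\delta(X)=X(X^\top X+\delta I)^{-1/2}$ commutes with left and right rotations. Hence $\mathrm dP_\delta(X)[\Omega_lX]=\Omega_lP_\delta(X)$.

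On the hyperplane $G+K'^\perp$, the field $\tau$ is locally $O(|\ell|^{-1})$ and its derivative is locally $O(|\ell|^{-2})$. Its singular set has codimension at least three, so $\tau\in W^{1,1}_{\rm loc}$. Gaussian integration by parts within the hyperplane gives

$$\mathbb E\,\mathrm dP_\delta(X)[D]=\mathbb E\Big[\sum_lb_l(X)\Omega_lP_\delta(X)+\big(\langle\Sigma^+W_\Sigma,\tau(X)\rangle-\operatorname{div}_{K'^\perp}\tau(X)\big)P_\delta(X)\Big], \tag{11}$$

where $\Sigma^+$ is the pseudoinverse. Uniformly in $\delta$, the integrand is bounded by

$$C\|D\|(1+\|W_\Sigma\|)(1+\|X\|)(1+|\ell(X)|^{-2}).$$

By (10) and Hölder's inequality, this bound has $L^{9/8}$ norm at most $C\|D\|(1+\|G\|)$.

Integrate (11) along a segment in $G$ and let $\delta\downarrow0$. This expresses increments of $\Psi$ as integrals of the right side of (11), with $\operatorname{Polar}$ in place of $P_\delta$. That expression is jointly continuous in $(G,\Sigma)$. To see this, realize $W_\Sigma=\Sigma^{1/2}\xi$. The polynomial $\det(X^\top X)$ has nonzero leading part by Lemma B.2, so $X$ has full rank almost surely. The integrands therefore converge almost surely when $(G,\Sigma)$ converges, and they are uniformly integrable. This proves the assertions about $\partial_G\Psi$.

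**Step 3: positivity.** The map $\Psi(\cdot,\Sigma_0)$ is the gradient of the convex function $\mathbb E\|G+W\|_{\rm nuc}$. Thus $\mathcal J$ is symmetric. Fatou's lemma, applied to nonnegative second differences, gives

$$\langle D,\mathcal JD\rangle\ge\mathbb E\langle D,\mathrm d\operatorname{Polar}(W)[D]\rangle\ge0.$$

Suppose the left side vanishes. The operator $\mathrm d\operatorname{Polar}(M)$ is positive semidefinite and continuous at full-rank $M$. Hence $\mathrm d\operatorname{Polar}(M)[D]=0$ for every full-rank $M\perp K$. Differentiating the polar decomposition of $M+tD$ gives $D=UP'$, where $U=\operatorname{Polar}(M)$ and $P'$ is symmetric. So $D$ is normal to $\mathrm{St}$ at every such $U$. Lemma B.2 forces $D=0$. □

**Lemma C.2 (Hermite weights).** *We have $w_j=0$ for even $j$ and for $j=1$. Infinitely many $w_j$ are positive.*

*Proof.* The function $F$ is odd. For $D\perp K$, differentiating the Gaussian density gives

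$$\mathbb E[F(W)\langle\Sigma_0^+D,W\rangle]=\langle Q,\mathcal JD\rangle=\langle K,D\rangle=0.$$

Thus $F_1=0$. Since $Q\ne0$, Lemma B.2 and continuity at full-rank matrices show that $F(W)$ is not almost surely zero. A nonzero bounded odd function is not a polynomial. □

### C.2 Contraction toward the weak direction

For unit $\theta$, write

$$u=\langle\theta,K\rangle,\qquad y=\sqrt{1-u^2},\qquad G=\Sigma_\varepsilon^{1/2}\theta.$$

For $y>0$, put $e(\theta)=\Sigma_0^{1/2}\theta/y$. Then $\|e(\theta)\|\asymp1$ and $G=ye(\theta)+\varepsilon uK$.

**Lemma C.3 (Population estimates).** *As $(\theta,\varepsilon)\to(K,0)$,*

$$V(\theta,\varepsilon)=\sqrt B\mu\,\mathcal JG+o(\|G\|). \tag{12}$$

*For all sufficiently small $\varepsilon\ge0$ and all unit $\theta$,*

$$\|V(\theta,\varepsilon)\|\le C(y+\varepsilon),\qquad\langle e(\theta),V(\theta,\varepsilon)\rangle\ge cy-C\varepsilon\quad(y>0). \tag{13}$$

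*Proof.* By (8), $V=\mathbb E\Psi(RG,\Sigma)$ with $\Sigma=\Sigma_\varepsilon^{1/2}(I-\theta\otimes\theta)\Sigma_\varepsilon^{1/2}$. Near $(K,0)$, this covariance is close to $\Sigma_0$ and has rank $d-1$. Symmetry gives $\Psi(0,\Sigma)=0$. Lemma C.1 and dominated convergence, with dominating variable $CR(1+R)$, prove (12).

For general $\theta$, put $W'=\Sigma_\varepsilon^{1/2}g$. Nuclear–operator duality gives

$$R\langle G,\operatorname{Polar}(RG+W')\rangle\ge\|RG+W'\|_{\rm nuc}-\|W'\|_{\rm nuc}.$$

The average of the two norms $\|RG\pm W'\|_{\rm nuc}$ is at least $\max\{R\|G\|_{\rm nuc},\|W'\|_{\rm nuc}\}$. Hence

$$\langle G,V\rangle\ge\mathbb E\big(\|G\|-C\|g\|/R\big)_+.$$

The right side is a nondecreasing function of $\|G\|$ alone and is positive for $G\ne0$. If $\|G\|$ and $\varepsilon$ are both small, then $\theta$ is near $\pm K$, where (12) and oddness apply. Combining the two cases gives $\langle G,V\rangle\ge c\|G\|^2$ and $\|V\|\le C\|G\|$ for small $\varepsilon$.

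For $y\ge\varepsilon$, it follows that $y\langle e(\theta),V\rangle=\langle G,V\rangle-\varepsilon u\langle K,V\rangle\ge cy^2-C\varepsilon y$. For $y<\varepsilon$, use $\|V\|\le C\varepsilon$. □

Put $\nu(X)=\|\Sigma_0^{1/2}X\|$. On $\{\nu>0\}$, define $V_0(X)=V(\Sigma_0^{1/2}X/\nu(X),0)$.

**Lemma C.4 (Arrival at the weak line).** *The field $V_0$ is locally log-Lipschitz. For almost every $X_0$, the unique solution of $\dot X=-V_0(X)$ starting at $X_0$ reaches a nonzero point of $\mathbb RK$ in finite time.*

*Proof.* Let $\theta\perp K$ and $\varepsilon=0$. In (8), we may then take $g$ in $\theta^\perp\cap K^\perp$, and the integrand is a bounded function of the direction $\zeta$ of $R\theta+g$. Given $R$, the density of $\zeta$ on the unit sphere of $K^\perp$ is proportional to

$$t^{-(d-1)}e^{-R^2/(2t^2)}\mathbf 1\{t>0\},\qquad t=\langle\zeta,\theta\rangle.$$

If $\theta$ rotates at unit speed, the logarithmic derivative of this density is at most

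$$\sqrt{1-t^2}\Big(\frac{d-1}t+\frac{R^2}{t^3}\Big)=\frac{(d-1)\|g\|+\|g\|^3}R+R\|g\|$$

in absolute value. Its conditional mean is at most $C(R+1/R)$. For $\theta,\theta'\perp K$ at distance $\delta\le1/2$, Lemma B.1 therefore gives

$$\|V(\theta,0)-V(\theta',0)\|\le C\,\mathbb E\min\{1,\delta(R+1/R)\}\le C\delta\log(1/\delta).$$

Osgood's criterion gives uniqueness and continuous dependence.

By (13) with $y=1$ and $\varepsilon=0$, solutions satisfy $\dot\nu\le-c$. Since $V_0$ is bounded, each reaches a point $z(X_0)K$ in finite time, after traveling a distance at most $C\nu(X_0)$. This bound and continuous dependence show that $z$ is continuous. The field is invariant under translation by $K$, so $z(X_0+tK)=z(X_0)+t$. By Fubini's theorem, $\{z=0\}$ is a null set. □

## D The Finite-Sample Direction

From now on, $m=\lceil\log^2n\rceil$ and $\delta_n=n^{-1/\gamma}$. For a function $\phi$ of $m$ batches, let $\mathbb E_n\phi$ be the average of $\phi(H_{j_0},\dots,H_{j_{m-1}})$ over the following tuples:

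- for the randomized schemes, all ordered tuples of distinct indices;
- for the cyclic scheme, the $n$ tuples $(j,j-1,\dots,j-m+1)$, read modulo $n$.

Regard $\mathsf M_m$ as a function of $m$ batches, and define

$$V_n(\theta)=\mathbb E_n\operatorname{Polar}(\mathsf M_m(\theta,\varepsilon_n)),\qquad\Gamma_n=\mathbb E_n\operatorname{Polar}(\mathsf M_m(K,0)).$$

The scalar $\Delta_n$ is defined by (7).

### D.1 Uniform approximation

**Lemma D.1.** *There are events $\mathcal G_n$, with $\mathbb P(\mathcal G_n)\to1$, on which $f$ is strongly convex, $\max_i\|H_i\|_{\rm op}\le n$, and for every unit $\theta$,*

$$\mathbb E_n\omega_{\delta_n}(\mathsf M_m(\theta,\varepsilon_n))\le Cm^2/n, \tag{14}$$

$$\|V_n(\theta)-V(\theta,\varepsilon_n)\|\le Cm/\sqrt n, \tag{15}$$

$$\|V_n(\theta)-V(\theta,\varepsilon_n)-\Gamma_n\|\le Cm\,n^{-1/2-\gamma/6}\quad\text{if }\|\theta-K\|\le2n^{-1/3}. \tag{16}$$

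*Proof.* In either scheme, $\mathbb E_n\phi$ is a convex combination of averages over $\lfloor n/m\rfloor$ disjoint tuples. By Jensen's inequality, it obeys the exponential bounds for an average of that many independent copies (Hoeffding, 1963, Section 5). For uniformly bounded $\phi$, Bernstein's inequality thus gives

$$|\mathbb E_n\phi-\mathbb E\phi|\le C\Big(\frac{m\|\phi\|_2}{\sqrt n}+\frac{m^2}n\Big) \tag{17}$$

except with probability $2e^{-m}$. We may take a union bound over polynomially many functions.

With probability tending to one, $\max_i\|H_i\|_{\rm op}\le n$. On this event, $\mathsf M_m$ is $Cn$-Lipschitz in $\theta$ for every tuple. Take a net of the unit sphere with mesh $\delta_n/(Cn)$ and polynomial cardinality. At each net point, apply (17) to $\omega_{\delta_n}(\mathsf M_m(\theta,\varepsilon_n))$ and to the entries of

$$\operatorname{Polar}(\mathsf M_m(\theta,\varepsilon_n))\quad\text{and}\quad\operatorname{Polar}(\mathsf M_m(\theta,\varepsilon_n))-\operatorname{Polar}(\mathsf M_m(K,0)).$$

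By Lemma B.3, the first function has mean and second moment $O(1/n)$. The last has second moment $O(n^{-\gamma/3})$ when $\|\theta-K\|\le3n^{-1/3}$. The same lemma shows that replacing $\mathsf M_m$ by $\mathsf M_\infty$ changes the mean of the polar factor by $O(\beta^{\gamma m})=o(1/n)$. Finally, $\mathsf M_m(K,0)$ has a symmetric law, so its polar factor has mean zero.

This proves the three bounds on the net. By (9), passing from a net point to a nearby $\theta$ at most doubles the left side of (14) and changes $V_n$ by $O(m^2/n)$. By Lemma B.3, it changes $V$ by $O(1/n)$. □

### D.2 The limiting escape speed

**Lemma D.2.** *The sequence $\sqrt n\,\Gamma_n$ is tight, and*

$$\sqrt n\,\Delta_n/\mu\Rightarrow\mathcal N(-\lambda,s(\beta)^2). \tag{18}$$

*For the randomized schemes, the variables $\sqrt n\langle Q,\Gamma_n\rangle$ at finitely many values of $\beta$ converge jointly to a centered Gaussian vector. Its covariance is that of the variables*

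$$\psi_\beta(h,W)=\sum_ja_j(h)F_j(W), \tag{19}$$

*with $h$ and $W$ independent.*

*Proof.* We have $\Sigma_0^{1/2}H_k'K=\sqrt{h_k/B}\,W_k$, where $(h_k,W_k)$ are independent copies of $(h,W)$. Thus $F(\mathsf M_\infty(K,0))=F(\sum_kc_kW_k)$, with $\sum_kc_k^2=1$. We use Mehler's identity: if $W',W$ are jointly Gaussian, each with covariance $\Sigma_0$ and with cross-covariance $r\Sigma_0$, then $\mathbb E[F(W')\mid W]=\sum_jr^jF_j(W)$.

**Randomized schemes.** Here $\langle Q,\Gamma_n\rangle$ is a centered U-statistic of order $m$ with a bounded kernel. In the orthogonal decomposition of its symmetrized kernel (Hoeffding, 1948), averaging over tuples multiplies the variance at level $l$ by $\binom ml/\binom nl\le(m/n)^l$. Levels $l\ge2$ therefore contribute $O(m/n)$ in $L^2$. The first level is the sample mean over the $n$ batches of

$$\psi^{(m)}(\cdot)=\sum_{k<m}\mathbb E[F(\mathsf M_m(K,0))\mid(h_k,W_k)=\cdot\,].$$

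For the infinite sum, Mehler's identity shows that the $k$th conditional expectation is $\sum_j\mathbb E[c_k^j\mid h_k]F_j(W_k)$. Its $L^2$ norm is at most $C\|c_k\|_2$. These functions sum to $\psi_\beta$, and Lemmas B.1 and B.3 give

$$\|\psi^{(m)}-\psi_\beta\|_2\le Cm\beta^{\gamma m/2}+C\beta^{m/4}\to0.$$

The multivariate central limit theorem now applies. By orthogonality, $\mathbb E\psi_\beta^2=\mu^2s_{\rm rand}(\beta)^2$.

**Cyclic scheme.** Up to an $L^1$ error $O(m/n+\beta^{\gamma m})$, the variable $\langle Q,\Gamma_n\rangle$ is the average of $n$ consecutive terms of the stationary sequence

$$Z_t=F\Big(\sum_{k\ge0}\beta^k\sqrt{h_{t+k}}\,W_{t+k}\Big),$$

after reversing time. By Lemma B.3, $Z_t$ is approximated in $L^2$, with exponentially small error, by functions of finitely many i.i.d. inputs. Summability of these errors implies a central limit theorem with variance $\mathbb EZ_0^2+2\sum_{t\ge1}\mathbb EZ_0Z_t$ (Billingsley, 1968, Theorem 21.1).

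Given $(h_k)$, the normalized Gaussian arguments of $Z_0$ and $Z_t$ have correlation $\varrho_t$. Hence $\mathbb EZ_0Z_t=\sum_jw_j\mathbb E\varrho_t^j$, and the variance is $\mu^2s_{\rm cyc}(\beta)^2$. It is finite because $\varrho_t\le\sum_{k\ge t}c_k$.

Both variances are positive by Lemma C.2. The same arguments for each entry of the polar map give tightness. Since $\sqrt{nB}\,\varepsilon_n\to\lambda$, (18) follows. □

## E The Phase Law: Proof

Write $x_k=X_{kn}$ and $\bar\eta_k=\eta_{kn}$. Let $\mathscr F_k$ contain the dataset and all indices sampled before epoch $k$. For $X\ne0$, put $\|X\|_\varepsilon=\|\Sigma_\varepsilon^{1/2}X\|$ and $\theta(X)=\Sigma_\varepsilon^{1/2}X/\|X\|_\varepsilon$. Every epoch satisfies $\|x_{k+1}-x_k\|\le\sqrt q\,n\bar\eta_k$.

### E.1 The drift over one epoch

**Lemma E.1.** *For large $n$ and every dataset in $\mathcal G_n$, there are $k_0,L<\infty$, independent of $X_0$ and $\eta_0$, with the following property. If $k\ge k_0$ and $\|x_k\|\ge L\bar\eta_k$, then*

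$$\mathbb E[x_{k+1}-x_k\mid\mathscr F_k]=-n\bar\eta_kv_k,\qquad\|v_k-V_n(\theta(x_k))\|\le Cm^2/n. \tag{20}$$

*Proof.* Consider a step $t$ of epoch $k$ other than its first $m-1$ steps. Unrolling (2) gives

$$\frac{M_t}{1-\beta}=\sum_{j=0}^t\beta^j\Sigma_\varepsilon^{1/2}H_{i_{t-j}}\Sigma_\varepsilon^{1/2}X_{t-j}.$$

Both schedules satisfy $\eta_{t-j}\le\sqrt{j+1}\,\eta_t$. Hence $\|X_{t-j}-x_k\|\le C_n(1+j)^{3/2}\bar\eta_k$, where $C_n$ may depend on $n$. Replacing every $X_{t-j}$ by $x_k$ therefore changes the sum by at most $C_n'\bar\eta_k$.

Divide by $\|x_k\|_\varepsilon\ge c\varepsilon_nL\bar\eta_k$. For $L$ large, the replacement error becomes at most $\delta_n/2$. The terms with $j\ge m$ then contribute at most $Cn\beta^m\le\delta_n/2$. So a positive multiple of $M_t$ is within $\delta_n$ of $\mathsf M_m(\theta(x_k),\varepsilon_n)$, evaluated on the tuple $(i_t,\dots,i_{t-m+1})$.

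Under reshuffling, this tuple is conditionally uniform over distinct indices. Under i.i.d. sampling, its law is within $m^2/n$ of that distribution in total variation. Under cyclic sampling, the tuples run through all but $m-1$ of those defining $\mathbb E_n$. In each case, (9) and (14) bound the average error in the polar factor by $Cm^2/n$.

The omitted steps contribute $O(m/n)$. Finally, choose $k_0$ so that the stepsize varies by a relative amount at most $1/n$ within each later epoch. □

### E.2 A potential for both phases

For $a\in(0,1)$, let

$$\mathcal E_n(a)=\mathcal G_n\cap\{\sqrt n\,|\Delta_n|\ge a\}\cap\{\sqrt n\,\|\Gamma_n\|\le1/a\}.$$

For constants $\Lambda,L_1$ chosen below, put $y_1=L_1/\sqrt n$ and $b=\varepsilon_ny_1$. Define

$$\rho(X)=\sqrt{\langle Q,X\rangle^2+\nu(X)^2},\qquad\varphi(X)=\sqrt{\nu(X)^2+b^2\rho(X)^2},$$

$$U(X)=\operatorname{sign}(\Delta_n)\,\rho(X)-\Lambda\varphi(X).$$

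Since $\langle Q,K\rangle>0$, both $\rho$ and $\varphi$ are Euclidean norms. If $\Delta_n<0$, then $-U$ is a norm and serves as a Lyapunov function. If $\Delta_n>0$, then $U$ is an instability function of Chetaev type.

**Lemma E.2.** *There is $\Lambda$, independent of $a$, with the following property. For every $a$, one can choose $L_1$ and $n(a)$ such that, for $n\ge n(a)$ and on $\mathcal E_n(a)$,*

$$-\langle\nabla U(X),v\rangle\ge\frac a{2\sqrt n}$$

*whenever $X\ne0$ and $\|v-V_n(\theta(X))\|\le Cm^2/n$.*

*Proof.* Let $u,y,G$ be associated with $\theta=\theta(X)$ as in Section C.2. Then

$$\nu(X)=y\|X\|_\varepsilon,\qquad\langle K,X\rangle=u\|X\|_\varepsilon/\varepsilon,\qquad\nabla\nu(X)=e(\theta).$$

We have $\rho(X)\asymp\|X\|\le C\|X\|_\varepsilon/\varepsilon$, with a matching lower bound when $y\le1/2$. Consequently,

$$\nabla\varphi=\frac\nu\varphi\,e(\theta)+O(b),\qquad\frac\nu\varphi\ge\frac y{y+Cy_1},\qquad\frac\nu\varphi\le\frac{Cy}{y_1}\quad\text{if }y\le\tfrac12. \tag{21}$$

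At $y=0$, the term involving $e(\theta)$ is zero. Also $\nabla\rho$ is bounded and $b=O(L_1/n)$. All $o(\cdot)$ terms below are uniform in $X$, $v$, and the dataset, for fixed $a$ and $L_1$.

**Away from the weak line: $y\ge n^{-1/3}$.** By (13) and (15), for large $n$ we have $\|v\|\le Cy$ and $\langle e(\theta),v\rangle\ge cy$. Also $\nu/\varphi\ge1/2$. Thus

$$-\langle\nabla U,v\rangle\ge-Cy+\Lambda(c/2-Cb)y.$$

The constants $c,C$ do not depend on $a$ or $L_1$. Fix $\Lambda$ so large that the right side is at least $y$ for large $n$.

**Near the weak line: $y<n^{-1/3}$.** Since $U$ is even and $V_n$ is odd, assume $u>0$. Then $\|\theta-K\|\le2y$. Equations (12) and (16) give

$$v=\sqrt B\mu\,\mathcal JG+\Gamma_n+o(y+n^{-1/2}).$$

Here $\nu/\rho=O(\varepsilon y)$ and $\langle Q,X\rangle>0$, so $\nabla\rho=Q+O(\varepsilon y)$. Moreover, $\langle Q,\mathcal JG\rangle=\langle K,G\rangle=\varepsilon u$. It follows that

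$$-\operatorname{sign}(\Delta_n)\langle\nabla\rho,v\rangle=|\Delta_n|+o(y+n^{-1/2}). \tag{22}$$

By (13), (16), and the bound on $\Gamma_n$,

$$\langle e(\theta),v\rangle\ge cy-C_a/\sqrt n,$$

where $C_a$ does not depend on $L_1$. Take $L_1\ge2C_a/c$.

If $y\ge y_1$, then (21) gives $\langle\nabla\varphi,v\rangle\ge c'y-O(b)$. This absorbs the $o(y)$ term in (22) and proves the claim.

If $y<y_1$, the error in (22) is $o(n^{-1/2})$. The quantity $\langle e(\theta),v\rangle$ can be negative only when $y<C_a/(c\sqrt n)$. The last bound in (21) therefore gives

$$\langle\nabla\varphi,v\rangle\ge-\frac{CC_a^2}{L_1\sqrt n}-O(b).$$

Choose $L_1$ so that $\Lambda CC_a^2/L_1\le a/4$. Together with (22), this proves the claim for large $n$. □

### E.3 Completing the proof

*Proof of Theorem 3.1.* **Step 1: the events.** Enlarge $n(a)$ so that Lemma E.1 applies and $\Lambda b\le1/4$ for $n\ge n(a)$. Choose $a_n\to0$ slowly enough that $n\ge n(a_n)$ for all large $n$. For these $n$, set

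$$\mathcal D_n(\beta)=\mathcal E_n(a_n)\cap\{\Delta_n>0\},\qquad\mathcal C_n(\beta)=\mathcal E_n(a_n)\cap\{\Delta_n<0\}.$$

For the remaining $n$, take both events empty. Lemmas D.1 and D.2 give $\mathbb P(\mathcal E_n(a_n))\to1$ and (5).

**Step 2: a time-uniform estimate.** Fix a dataset in either event. Starred constants may depend on $n$ and the dataset, but not on $X_0$ or $\eta_0$. The function $U$ is Lipschitz, and by homogeneity its Hessian is bounded by $C_*/\|X\|$. After enlarging $L$, Taylor's theorem and Lemmas E.1 and E.2 give

$$\mathbb E[U(x_{k+1})-U(x_k)\mid\mathscr F_k]\ge2c_*\bar\eta_k$$

whenever $k\ge k_0$ and $\|x_k\|\ge L\bar\eta_k$. Call such an epoch *active*.

Let $d_k=U(x_{k+1})-\mathbb E[U(x_{k+1})\mid\mathscr F_k]$, so $|d_k|\le C_*\bar\eta_k$. Put $t_*=2c_*/C_*^2$. By Hoeffding's lemma and monotonicity of the stepsizes, for each $j$ the process

$$\exp\Big(-\frac{t_*}{\bar\eta_j}\sum_{l=j}^{k-1}(d_l+c_*\bar\eta_l)\Big),\qquad k\ge j,$$

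is a supermartingale. Fix $z>0$. By the maximal inequality, with conditional probability at least $1-e^{-t_*z/\bar\eta_j}$,

$$U(x_k)\ge U(x_j)-z+c_*\sum_{l=j}^{k-1}\bar\eta_l \tag{23}$$

for every $k$ such that epochs $j,\dots,k-1$ are all active.

**Step 3: convergence.** Suppose $\Delta_n<0$, so $-U$ is a norm. Take $z=2\bar\eta_j\log j/t_*$. By the Borel–Cantelli lemma, almost surely (23) holds for all large $j$. Since $U\le0$ and $\sum_l\bar\eta_l=\infty$, every run of active epochs ends.

A maximal run starting at a large index $j$ has $\|x_j\|=O(\bar\eta_j)$. Throughout that run, (23) bounds both $-U(x_k)$ and $\sum_{l=j}^{k-1}\bar\eta_l$ by $O(\bar\eta_j\log j)$. The second bound forces $k\le2j$. Hence $\|x_k\|=O(\bar\eta_k\log k)$. The same estimate holds at inactive epochs by definition. The bound on movement within an epoch proves assertion 1.

**Step 4: entering the region $U>0$.** Suppose $\Delta_n>0$, and take $X_0$ as in Lemma C.4. Let $X(\cdot)$ be its flow. Since the endpoint is nonzero, there is a time $T$ before arrival with $\rho(X(T))>4\Lambda\nu(X(T))$. We have $U\ge\frac34\rho-\Lambda\nu$. Thus $U\ge u_0>0$ on a neighborhood of $X(T)$, where neither the neighborhood nor $u_0$ depends on $n$.

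Choose a compact neighborhood $\mathcal K\subset\{\nu>0\}$ of $X([0,T])$. By (15) and continuity of $V$, the fields $V_n(\theta(\cdot))$ converge to $V_0$ uniformly on $\mathcal K$ and uniformly over datasets in $\mathcal G_n$.

Let $k_1$ be the first index with $\sum_{l<k_1}n\bar\eta_l\ge T$. For small $\eta_0$, we have $k_1\ge k_0$. Up to $k_1$ or the first exit from $\mathcal K$, Lemma E.1 gives

$$x_k=X_0-\sum_{l<k}n\bar\eta_lV_0(x_l)+r_k.$$

The remainder $r_k$ has three parts:

- a drift error that tends to zero as $n\to\infty$, uniformly for small $\eta_0$;
- a term of size at most $C_*\eta_0$ from the first $k_0$ epochs;
- a martingale with total variance at most $C_*\eta_0(T+1)$.

Doob's inequality controls the martingale. Since $V_0$ is log-Lipschitz on $\mathcal K$, Bihari's form of Grönwall's inequality shows that the distance from the flow tends to zero with $\max_k\|r_k\|$ and the mesh $n\eta_0$. Therefore, for every sufficiently large $n$, the probability that $U(x_{k_1})\ge u_0$ tends to one as $\eta_0\downarrow0$.

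**Step 5: divergence.** Apply (23) with $j=k_1$ and $z=u_0/2$. Its failure probability is at most $e^{-t_*u_0/(2\eta_0)}$. For small $\eta_0$, every epoch $k\ge k_1$ with $U(x_k)\ge u_0/2$ is active. Induction gives

$$U(x_k)\ge\frac{u_0}2+c_*\sum_{l=k_1}^{k-1}\bar\eta_l\qquad\text{for all }k\ge k_1.$$

Since $U(X)\le C\|X\|$, we obtain $\|X_t\|=\Omega(\sqrt t)$. The bound on each update gives the matching upper estimate. Finally, $f$ is a positive definite quadratic, so the other two relations in (3) follow. □

## F Dependence on Momentum: Proofs

### F.1 Large momentum

*Proof of Theorem 3.2.* **Step 1: asymptotics.** Put $\alpha=1-\beta$ and $S^{(k)}=S-\beta^{2k}h_k$. Computing means and variances shows that $2\alpha S$, $2\alpha S^{(k)}$, and $\alpha\sum_l\beta^lh_l$ tend to one in probability, uniformly in $k$. Their positive moments are bounded.

For $\alpha\le1/2$ and $l\le1/\alpha$, we have $\beta^{2l}\ge1/16$. Thus $S^{(k)}$ dominates one sixteenth of a sum of $\lfloor1/\alpha\rfloor$ independent copies of $h$. Each fixed negative moment of $\alpha S^{(k)}$ and $\alpha S$ is therefore bounded for small $\alpha$. Uniform integrability gives

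$$\mu\sim\sqrt{2/\alpha},\qquad a_j(x)=x^{j/2}\sum_k\beta^{jk}\,\mathbb E(\beta^{2k}x+S^{(k)})^{-j/2}\sim\frac{(2\alpha x)^{j/2}}{j\alpha},$$

together with $a_j(x)\le C_jx^{j/2}\alpha^{j/2-1}$, where $C_j$ is independent of small $\alpha$.

Since $c_k\le1$, we have $a_j\le a_5$ for $j\ge5$. Hence

$$\sum_jw_j\mathbb Ea_j(h)^2=\frac{8\alpha}9w_3\mathbb Eh^3+o(\alpha).$$

As $\mathbb Eh^3=(1+2/B)(1+4/B)$, this proves the first limit in (6).

For the cyclic scheme, $\varrho_t=\beta^t\sqrt{S_t/S}$, where $S_t=\sum_k\beta^{2k}h_{t+k}$ has the law of $S$. Thus $\mathbb E(S_t/S)^{j/2}\to1$ uniformly in $t$, and

$$\alpha\Big(1+2\sum_{t\ge1}\mathbb E\varrho_t^j\Big)\to\frac2j.$$

The expression with $j=1$ dominates all others, and $\sum_jw_j<\infty$. Dominated convergence proves the second limit.

**Step 2: momentum bounded away from one.** On any interval $[0,\bar\beta]$ with $\bar\beta<1$, Lemma B.1 bounds $\mu$ and $\|a_1(h)\|_2$ from above. Also $\mu\ge\mathbb E\sqrt h$, because $R^2\ge Bh_0$. The numerator of $s_{\rm cyc}^2$ is at least $\sum_jw_j$. The numerator of $s_{\rm rand}^2$ lies between $w_3(\mathbb Ec_0^3)^2$ and $\|a_1(h)\|_2^2\sum_jw_j$, and $c_0$ is positive and decreasing in $\beta$. With Step 1, these bounds give $s_*>0$, and $s_{\rm rand}\asymp1-\beta$ whenever $w_3>0$.

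**Step 3: generic positivity of $w_3$.** Let $\Sigma$ range over the positive definite operators on $K^\perp$. For $Z\in\mathbb R^{p\times q}$ and $D\perp K$, put

$$\phi_{\Sigma,Z}(D)=\mathbb E\langle Z,\operatorname{Polar}(W_\Sigma+D)\rangle,\qquad\mathcal L_\Sigma Z=\nabla\phi_{\Sigma,Z}(0)\in K^\perp.$$

All derivatives of $\phi_{\Sigma,Z}$ at zero are real-analytic in $\Sigma$, being integrals of a bounded function against derivatives of the Gaussian density. The map $\mathcal L_\Sigma$ is the response operator for $\Sigma$ followed by projection onto $K^\perp$. By Lemma C.1, its restriction to $K^\perp$ is invertible.

Hence $Z(\Sigma)=Q/\langle Q,K\rangle$, the unique element of $K+K^\perp$ annihilated by $\mathcal L_\Sigma$, is analytic. By Gaussian integration by parts, $w_j=0$ exactly when $\nabla^j\phi_{\Sigma,Z(\Sigma)}(0)=0$.

Suppose $w_3=0$ on a set of positive measure. By analyticity, it vanishes for all $\Sigma$. The heat equation reads $\partial_\Sigma\phi[E]=\frac12\operatorname{tr}(E\nabla^2\phi)$. Differentiating $\mathcal L_\Sigma Z(\Sigma)=0$ therefore gives $\mathcal L_\Sigma(\mathrm dZ[E])=0$. Since $\mathrm dZ[E]\perp K$, the matrix $Z$ is constant.

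Repeatedly differentiating $\mathcal L_\Sigma Z=0$ in the direction $D\otimes D$ now shows that every odd derivative of $\phi_{\Sigma,Z}$ vanishes at zero. All $w_j$ would vanish, contradicting Lemma C.2. □

### F.2 Joint behavior at several momenta

**Lemma F.1.** *Let $b_j(\beta)=\mathbb Ea_j(h)=\sum_k\mathbb Ec_k^j$. Then $b_j(0)=1$, and for $\beta\in(0,1)$,*

$$\lim_{j\to\infty}\frac{\log b_j(\beta)}{\log^2j}=-\frac B{8\log(1/\beta)}.$$

*In particular, $b_j(\beta')/b_j(\beta)\to0$ whenever $0\le\beta<\beta'<1$.*

*Proof.* Let $T=\sum_{l\ge1}\beta^{2l}h_l$. As $x\to\infty$,

$$\log\mathbb Ee^{-xT}=-\frac B2\sum_{l\ge1}\log\Big(1+\frac{2x\beta^{2l}}B\Big)=-\frac{B\log^2x}{8\log(1/\beta)}+O(\log x).$$

We have $c_0^j=(1+T/h_0)^{-j/2}$. For $z\ge0$,

$$e^{-jz/2}\le(1+z)^{-j/2}\le e^{-jz/4}+2^{-j/2}.$$

It follows that

$$\mathbb P(h_0\ge1)\,\mathbb Ee^{-jT/2}\le\mathbb Ec_0^j\le\mathbb Ee^{-jT/(4\log^3j)}+2^{-j/2}+\mathbb P(h_0>\log^3j).$$

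The last probability is at most $Ce^{-c\log^3j}$. So $\mathbb Ec_0^j$ has the stated logarithmic asymptotics.

Deleting the first $k$ terms of $S$ shows that $c_k$ is stochastically dominated by $c_0$. Using Lemma B.1 for $k\ge j$ gives

$$\mathbb Ec_0^j\le b_j(\beta)\le j\,\mathbb Ec_0^j+C\beta^{j/4}.$$

This proves the limit, which is negative and strictly decreasing in $\beta$. □

*Proof of Theorem 3.3.* We first show that $\psi_{\beta_1},\dots,\psi_{\beta_J}$ from (19) are linearly independent. Suppose $\sum_lt_l\psi_{\beta_l}=0$. The functions $F_j$ do not depend on $\beta$. Multiplying by $F_j(W)$ and taking expectations gives

$$w_j\sum_lt_lb_j(\beta_l)=0\qquad\text{for every }j.$$

If some $t_l$ is nonzero, let $l_0$ be the smallest such index. Divide by $w_jb_j(\beta_{l_0})$ and let $j\to\infty$ along the infinitely many indices with $w_j>0$. Lemma F.1 gives $t_{l_0}=0$, a contradiction.

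By Lemma D.2, the vector $(\sqrt n\,\Delta_n(\beta_l))_{l\le J}$ therefore converges to a Gaussian vector with nonsingular covariance. Every open orthant has positive probability under this limit, and its boundary has probability zero. Up to an event of vanishing probability, the event in the theorem says that this vector lies in the orthant prescribed by $I$. □
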